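# A GLOBAL KURDYKA–ŁOJASIEWICZ SCALARIZATION AND UNIFORM LENGTH BOUNDS FOR NONMONOTONE DESCENT IN DEFINABLE MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurdyka proved that the gradient trajectories of a definable function on a bounded set have uniformly bounded length. This paper extends that theorem to any finite number of objectives. Let $F$ be a map on a bounded set, definable in an o-minimal structure, and let $\theta_X$ be its Pareto criticality measure. We construct one bounded, nondecreasing, definable function $\Psi$ on the objective space such that $\Psi(F(x)+te)-\Psi(F(x)-te)\ge\min\{1,t/\theta_X(x)\}$ for all $x$ and all $t>0$, where $e=(1,\dots,1)^\top$. No convexity, smoothness or genericity is assumed. Consequently, all descent curves with a given sufficient-decrease constant obey a common length bound. For polynomial objectives on a ball, this bound is independent of the coefficients and, in fixed dimensions, polynomial in the degree. For definable $C^2$ objectives on a ball, we obtain a common length bound for finite-memory nonmonotone methods whose steps are at most a multiple of the criticality measure, including a $T_k$-based trust-region algorithm. Among definable proper ordering cones, the scalarization theorem holds exactly for the polyhedral ones.

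**Keywords.** Kurdyka–Łojasiewicz inequality; Multiobjective optimization; Nonmonotone strategy; O-minimal structure; Trust-region methods.

**2020 MSC.** 90C29, 90C26, 03C64, 14P10.

## 1. INTRODUCTION

We consider the problem $\min_x F(x)$ with $F=(F_1,\dots,F_m)^\top$. For smooth objectives, progress toward Pareto criticality is measured by the distance $\theta(x)$ from the origin to the convex hull of the gradients.

Descent methods for this problem avoid a prior choice of weights. They include steepest descent [12], trust-region methods [6] and nonmonotone line searches [21]. For nonconvex objectives, the standard analysis shows that accumulation points are critical and that $\sum_k\theta(x_k)^2$ is finite [12, 13]. It does not limit how far the iterates travel. The classical results on convergence of entire trajectories assume convexity [4, 14].

Much more is known for one objective. Łojasiewicz [19] showed that bounded gradient trajectories of an analytic function have finite length. Kurdyka [18] proved that a single constant bounds the lengths of all gradient trajectories of a definable $C^1$ function on a bounded open set. D'Acunto and Kurdyka [7] made this bound uniform in definable families, and polynomial in the degree for polynomials. Discrete analogues appear in [1, 3, 16], and nonmonotone ones in [23]. Daniilidis and Drusvyatskiy [8] treated sweeping processes, which are again indexed by one real parameter. For vector-valued maps, tame Sard theorems such as [15] bound the dimension of the set of critical values, but do not bound lengths.

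**Motivations and contributions.** Peng, Ren, Singh and Köbis [22] recently proposed a trust-region method whose reference vector $T_k$ averages recent objective vectors. Their analysis assumes that the correction terms in $T_k$ are absolutely summable. For constant positive weights, this says that the path of objective vectors has finite length. Their experiments show stable trajectories from many starting points. We ask whether a length bound can be proved in the decision space, for all starting points at once, when objective values are allowed to rise.

The scalar argument does not carry over. It rests on the finiteness of the set of critical values, whereas Pareto critical values usually form a continuum. Even for two quadratic objectives, a trajectory of length $2$ can change both objectives arbitrarily little (Example 5.1). Moreover, a nonmonotone iterate need not lie above the limiting objective vector. We therefore look for an inequality that holds on the whole objective space.

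Our contributions are the following.

- For every definable map on a bounded set, we construct a bounded monotone scalarization satisfying a global Kurdyka–Łojasiewicz-type inequality (Theorem 4.2). The map may be nonsmooth and the set may describe constraints.
- We deduce uniform length bounds for curves and monotone sequences of sufficient descent (Theorem 4.3). For polynomials of degree at most $d$, $d\ge2$, steepest descent trajectories in a ball of radius $R$ have length at most $R\,d^{c(n,m)}$ (Corollary 4.1).
- For definable $C^2$ objectives and iterates in a fixed ball, we prove a uniform length bound for nonmonotone common-descent steps of size $O(\theta(x_k))$ (Theorem 4.4). It covers the method of [22] once the radius is scaled by $\theta(x_k)$ and backtracking is performed jointly (Theorem 4.5). No summability assumption is then needed.
- We show that the scalarization theorem fails for every definable proper cone that is not polyhedral (Proposition 5.1).

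We borrow from [7, 8, 18] the idea of selecting a point of least slope in each fibre. When $m=1$, the selected points form a curve, and its length is the required bound. When $m>1$, they form a set of higher dimension. We control that set by an induction on the number of objectives and a decomposition into antichains.

Section 2 collects the preliminaries, and Section 3 states the algorithm. Section 4 contains the proofs. Section 5 gives examples, and Section 6 concludes.

## 2. PRELIMINARIES

We use the following notation.

- $y\le z$ and $y<z$ mean that the inequality holds in every component. Maxima of vectors are componentwise.
- $e=(1,\dots,1)^\top$, $\Lambda=\{\lambda\ge0: e^\top\lambda=1\}$, and $\|\cdot\|$ is the Euclidean norm.
- A *chain* is a set totally ordered by $<$. An *antichain* contains no pair $y<z$.
- $\Psi$ is *nondecreasing* if $y\le z$ implies $\Psi(y)\le\Psi(z)$.
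- For $t>0$, we set $t/0=\infty$ and $t/\infty=0$.

**Definition 2.1.** For differentiable $F$, the criticality measure of [12] is
$$\theta(x)=\min_{\lambda\in\Lambda}\Big\|\sum_i\lambda_i\nabla F_i(x)\Big\|=\max_{\|d\|\le1}\min_i\big(-\nabla F_i(x)^\top d\big),$$
and $x$ is *Pareto critical* if $\theta(x)=0$. For an arbitrary map $F:X\to\mathbb R^m$ with $X\subset\mathbb R^n$, the *slope* is
$$\theta_X(x)=\limsup_{z\to x,\ z\in X\setminus\{x\}}\frac{\max\{0,\min_i(F_i(x)-F_i(z))\}}{\|x-z\|},$$
with value $0$ at isolated points. For differentiable $F$ we have $\theta_X\le\theta$, with equality in the interior of $X$.

We fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\mathbb R^q$, called *definable*, which contains the semialgebraic sets, is closed under first-order definitions, and whose subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. A *definable family* consists of the fibres of one definable set. Semialgebraic maps are always definable, and restrictions of analytic maps to closed balls are definable in the structure $\mathbb R_{\rm an}$.

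**Theorem 2.1.** [9, 10] *The following statements hold.*

1. *For each $k$, a definable function on an interval is $C^k$ and monotone on each of finitely many open intervals that cover all but finitely many points.*
2. *Given finitely many definable sets and maps, the ambient space has a finite partition into cells, which are connected definable $C^2$ submanifolds. Each given set is a union of cells, and each given map is $C^2$ on every cell in its domain.*
3. *A definable family of nonempty sets has a definable selection.*
4. *If $S\ne\emptyset$ is definable, then $\dim(\operatorname{cl}S\setminus S)<\dim S$.*
5. *For a definable family, the pieces in (1) and (2) can be taken from finitely many definable families. In particular, their number and the number of connected components are uniformly bounded.*

An *arc* is a definable $C^1$ map on an open interval. Every tangent vector of a cell is the velocity of an arc in that cell.

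**Definition 2.2.** A definable set $S\subset\mathbb R^q$ is *thin* if no arc in $S$ has $y'(t)>0$ at any $t$. A definable set $Z\subset\mathbb R^n\times\mathbb R^m\times[0,\infty)$ is *admissible* if every arc $(x,y,h)$ in $Z$ satisfies
$$\min_i y_i'(t)\le h(t)\|x'(t)\|\quad\text{for all }t.\tag{2.1}$$

Thus $S$ is thin exactly when $\{0\}\times S\times\{0\}$ is admissible.

## 3. TRUST-REGION ALGORITHM WITH A CRITICALITY-SCALED RADIUS

In this section $F$ is $C^2$ on $\mathbb R^n$. Write $\theta_k=\theta(x_k)$ and
$$m_k^i(d)=\nabla F_i(x_k)^\top d+\tfrac12d^\top\nabla^2F_i(x_k)d.$$
The subproblem of [6, 22] is
$$\min_{t,d}\ t\quad\text{subject to}\quad m_k^i(d)\le t,\quad\nabla F_i(x_k)^\top d\le t\quad(1\le i\le m),\quad\|d\|\le\Delta_k.\tag{3.1}$$
We require only a feasible pair $(t_k,d_k)$ with
$$t_k\le-\tfrac12\theta_k\min\{\Delta_k,\theta_k/L_k\},\qquad L_k=1+\max_i\|\nabla^2F_i(x_k)\|.\tag{3.2}$$
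The step of length $\min\{\Delta_k,\theta_k/L_k\}$ along the maximizing direction in Definition 2.1 provides such a pair. Hence exact solutions also qualify.

### 3.1. Acceptance of the trial step

Fix an integer $N\ge0$ and weights $0\le\eta_k\le\eta_{\max}<1$. Put
$$U_k=\max_{0\le j\le\min\{k,N\}}F(x_{k-j}).$$
We use the reference vector of [22], which derives from the scalar rule in [2]. For $k<N$, let $T_k=U_k$. For $k\ge N$, let $T_k=\max\{\bar T_k,F(x_k)\}$, where $\bar T_N=F(x_N)$ and, for $k>N$,
$$\bar T_k=(1-\eta_{k-1})F(x_k)+\eta_{k-1}\bar T_{k-1}+\eta_{k-1}\cdots\eta_{k-N-1}\big(F(x_{k-N})-F(x_{k-N-1})\big).\tag{3.3}$$

**Algorithm 1.**

**Step 1 (Initialization).** Choose $x_0$, $0<\kappa_{\min}\le\kappa_0\le\kappa_{\max}$, $0<\mu_1<\mu_2<1$, $0<\gamma_1<1<\gamma_2$ and $\sigma,\zeta\in(0,1)$. Set $k=0$.

**Step 2 (Trial step).** Stop if $\theta_k=0$. Otherwise set $\Delta_k=\kappa_k\theta_k$, find a feasible pair for (3.1) satisfying (3.2), and compute
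$$r_k=\min_i\frac{T_{k,i}-F_i(x_k+d_k)}{-m_k^i(d_k)}.$$

**Step 3 (Acceptance or line search).** If $r_k\ge\mu_1$, set $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\zeta,\zeta^2,\dots\}$ such that
$$F_i(x_k+\alpha d_k)\le T_{k,i}+\sigma\alpha\nabla F_i(x_k)^\top d_k\quad\text{for all }i.$$
Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4 (Update).** Let $\kappa_{k+1}=\min\{\gamma_2\kappa_k,\kappa_{\max}\}$ if $r_k\ge\mu_2$, let $\kappa_{k+1}=\max\{\gamma_1\kappa_k,\kappa_{\min}\}$ if $r_k<\mu_1$, and let $\kappa_{k+1}=\kappa_k$ otherwise. Increase $k$ and return to Step 2.

Apart from allowing inexact subproblem solutions, we make two changes to [22]. The radius is proportional to $\theta_k$, as in the scalar method of Fan and Yuan [11]. The line search tests all objectives together, because the smallest of $m$ separately acceptable step lengths need not pass every test.

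## 4. CONVERGENCE ANALYSIS

Our results use one of two settings.

**Assumption 4.1.** The set $X\subset\mathbb R^n$ is bounded, and $F:X\to\mathbb R^m$ is definable.

**Assumption 4.2.** The set $X$ is a closed ball, $F$ is $C^2$ on $\mathbb R^n$, and $F|_X$ is definable.

**Remark 4.1.** Several statements below include uniformity over a definable family. Their proofs use finitely many first-order definitions and cell decompositions. By Theorem 2.1(5), the resulting sets again form definable families, with a bounded number of cells. We therefore suppress the parameter.

### 4.1. Chains in thin sets

**Lemma 4.1.** *The closure of an admissible set is admissible. In particular, the closure of a thin set is thin.*

*Proof.* Suppose that an arc $z$ in $\operatorname{cl}Z$ violates (2.1). Then it does so by a fixed margin on a compact interval $J$ of positive length. Choose $z_\delta(t)\in Z$, definably in $(t,\delta)$, with $\|z_\delta(t)-z(t)\|\le\delta$.

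Each coordinate of $z_\delta-z$ is bounded by $\delta$ and is piecewise $C^1$ and monotone. The number of pieces is bounded independently of $\delta$. Hence $\int_J\|z_\delta'-z'\|=O(\delta)$. For small $\delta$, some $C^1$ piece of $z_\delta$ therefore violates (2.1), a contradiction. □

**Lemma 4.2.** *Let $B\subset\mathbb R^q$ be an open box. Let $H$ be a connected $C^2$ hypersurface that is closed in $B$ and has no tangent vector $v>0$. Then $H$ is an antichain.*

*Proof.* After an increasing smooth change of each coordinate, we may assume that $B=\mathbb R^q$. A hyperplane without positive vectors has a unit normal $\nu\ge0$, and then $\nu^\top e\ge1$.

Let $\pi$ be the orthogonal projection onto $e^\perp$. If $v=\pi v+se$ is tangent to $H$, then $\nu^\top v=0$ gives $|s|\le\|\pi v\|$. Thus $\|v\|\le(1+\sqrt q)\|\pi v\|$. So $\pi|_H$ is a local diffeomorphism, and lifts of paths of finite length have finite length. Since $H$ is closed, such paths lift completely, and $\pi|_H$ is a covering of $e^\perp$.

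As $H$ is connected, it is a graph $\{p+f(p)e:p\in e^\perp\}$. It is therefore the zero set of $\psi(y)=e^\top y/q-f(\pi y)$. The gradient of $\psi$ is constant along lines parallel to $e$, is normal to $H$ on $H$, and satisfies $e^\top\nabla\psi=1$. Hence $\nabla\psi\in\Lambda$ everywhere, and $y<z$ implies $\psi(y)<\psi(z)$. □

The next lemma turns the infinitesimal condition of thinness into a global one.

**Lemma 4.3.** *For every thin set $S\subset\mathbb R^q$ there is $r$ such that every chain in $S$ has at most $r$ points and $S$ is a union of $r$ definable antichains. One $r$ serves all members of a definable family of thin sets.*

*Proof.* It suffices to bound chains. Indeed, as in Mirsky's theorem [20], the points can then be sorted by the length of the longest chain ending at them, and the classes are definable antichains.

We use induction on an upper bound $\ell$ for $\dim S$, for all $q$ simultaneously. If $\ell=0$, then $S$ is finite. Let $\ell\ge1$. A thin set has empty interior, so the induction hypothesis covers $q\le\ell$.

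*Case 1: $q=\ell+1$.* By Lemma 4.1, we may assume that $S$ is closed. Decompose it into cells. Let $S_0$ be the union of the cells of dimension less than $\ell$ and of the sets $\operatorname{cl}H\setminus H$, where $H$ ranges over the cells of dimension $\ell$. Then $S_0$ is thin and $\dim S_0<\ell$. So its chains have at most some number $r_0$ of points.

Fix a cell $H$ of dimension $\ell$. Let $b$ bound the number of components of $H\cap B$ over all open boxes $B$. Suppose that $H$ contains a chain $y^0<\dots<y^s$ with $s=(r_0+1)(b+2)$, and put
$$B_j=\{y:\ y^{j(b+2)}<y<y^{(j+1)(b+2)}\},\qquad j=0,\dots,r_0.$$
Points taken from distinct boxes form a chain, so some $B_j$ misses $S_0$. Then $H\cap B_j$ is closed in $B_j$. It contains $b+1$ points of the given chain, two of which lie in one component. This contradicts Lemma 4.2. Adding the bounds for $S_0$ and for the cells $H$ settles this case.

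*Case 2: $q>\ell+1$.* Let $M$ be a cell of $S$ and let $y\in M$. The convex sets $\{v\in T_yM:v_i>0\}$, $1\le i\le q$, have empty intersection. By Helly's theorem, this already holds for the indices in some set $I$ with $|I|=\ell+1$.

Let $M_I$ be the set of points at which $I$ has this property. Its projection to $\mathbb R^I$ is thin. Indeed, an arc with positive velocity in the projection would lift, on a subinterval, to an arc in $M_I$, by Theorem 2.1(1) and (3). Chains project to chains of the same size, so Case 1 bounds the chains in $M_I$. Finitely many such sets cover $S$. □

### 4.2. The scalarization

**Theorem 4.1.** *Let $Z$ be admissible, with $\|x\|\le R$ for all $(x,y,h)\in Z$. Then there are $C<\infty$ and a definable nondecreasing $\Psi:\mathbb R^m\to[0,C]$ such that*
$$\Psi(y+te)-\Psi(y-te)\ge\min\{1,t/h\}\qquad\text{for all }(x,y,h)\in Z,\ t>0.\tag{4.1}$$
*One $C$ serves all members of a definable family with a common $R$.*

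*Proof.* We use induction on $m$. The argument includes the case $m=1$, in which the induction hypothesis is never invoked.

*Step 1: Selection and multipliers.* By Lemma 4.1, assume that $Z$ is closed. Let $Y$ be its projection to $\mathbb R^m$. For $y\in Y$, let $h(y)$ be the least value of $h$ in the fibre. Let $x(y)$ be the lexicographically smallest point with $(x(y),y,h(y))\in Z$. Both exist because $Z$ is closed and $x$ is bounded. For the same reason,
$$\{y\in Y:h(y)\le h_0\}\ \text{ is closed for every }h_0.\tag{4.2}$$
It suffices to prove (4.1) with $h=h(y)$.

Decompose $Y$ into cells on which $x(\cdot)$ and $h(\cdot)$ are $C^1$. For $y$ in a cell $M$, let $A=A(y):T_yM\to\mathbb R^n$ be the derivative of $x(\cdot)$. Admissibility gives
$$\min_iv_i\le h(y)\|Av\|\qquad(v\in T_yM).\tag{4.3}$$
It follows that there are $\lambda\in\Lambda$ and $g\in\mathbb R^n$ with $\|g\|\le h(y)$ and
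$$\lambda^\top v=g^\top Av\qquad(v\in T_yM).\tag{4.4}$$
Otherwise, the compact convex set of functionals $v\mapsto\lambda^\top v-g^\top Av$ could be strictly separated from zero. The separating vector would violate (4.3).

*Step 2: Classification of cells.* Call $y\in M$ *$j$-reducible* if (4.4) holds for some $\lambda\in\Lambda$ with $\lambda_j=0$ and some $g$ with $\|g\|\le2h(y)$. Call it *reducible* if this happens for some $j$. If $m=1$, no point is reducible.

Fix a finite set of unit vectors in $\mathbb R^n$ such that every $p\in\mathbb R^n$ satisfies $c^\top p\ge\|p\|/2$ for some member $c$. On an open cell, (4.3) with $v=e$ gives $h(y)>0$ and $\|Ae\|\ge1/h(y)$. We may therefore subdivide the open cells so that on each new open cell:

- (a) all points are reducible, or none is;
- (b) each $\partial_ih$ is everywhere nonnegative or everywhere nonpositive;
- (c) one fixed unit vector $c$ satisfies $c^\top A(y)e\ge1/(2h(y))$ throughout.

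Step 1 remains valid on all new cells, and reducibility now refers to their tangent spaces. Call a cell *principal* if it is open and has no reducible point.

*Step 3: Cells that are not principal.* Let $M$ be such a cell. Let $M_j$ be its set of $j$-reducible points, and let $\pi_j$ delete the $j$th coordinate. We claim that
$$Z_j=\{(x(y),\pi_jy,2h(y)):y\in M_j\}$$
is admissible. An arc in $Z_j$ lifts to a piecewise $C^1$ definable map $y(t)\in M_j$. On each piece,
$$\min_{i\ne j}y_i'\le\lambda^\top y'=g^\top Ay'\le2h(y)\|(x\circ y)'\|.$$
By continuity, the original arc satisfies (2.1) everywhere.

The induction hypothesis now gives a function $\Psi_j$ for $Z_j$. Then $2\Psi_j\circ\pi_j$ satisfies (4.1) on $M_j$.

Let $M_0$ be the set of remaining points of $M$, and let $y\in M_0$. By (a), $M$ is not open. Choose $\nu\ne0$ orthogonal to $T_yM$ with $e^\top\nu\ge0$, and take $(\lambda,g)$ from Step 1.

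Suppose that $\nu$ has a negative component, and let $s\ge0$ be maximal with $\lambda+s\nu\ge0$. The vector $\lambda+s\nu$ has a zero component, and its components sum to at least $1$. Dividing $(\lambda+s\nu,g)$ by this sum shows that $y$ is reducible, a contradiction. Thus $\nu\ge0$, and $T_yM$ has no positive vector. Hence $M_0$ is thin.

By Lemma 4.3, $M_0$ is a finite union of definable antichains $P$. The indicator function of $\{z:z>y\text{ for some }y\in P\}$ is nondecreasing. For $y\in P$, it equals $1$ at $y+te$ and $0$ at $y-te$.

Let $\Psi_0$ be the sum, over all non-principal cells, of the functions $2\Psi_j\circ\pi_j$ and of these indicators. It is bounded, definable and nondecreasing. It satisfies (4.1) at every point of $Y$ outside the principal cells.

*Step 4: A monotone coordinate on each principal cell.* Let $M$ be principal, take $c$ from (c), and put $u(y)=c^\top x(y)$. We claim that
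$$\nabla u(y)>0,\qquad e^\top\nabla u(y)\ge\frac1{2h(y)}\qquad(y\in M).\tag{4.5}$$
The second inequality is (c). For the first, fix $y$ and consider
$$D=\{g:\ g^\top Ae=1,\ \|g\|\le2h(y)\},\qquad G=\{g\in D:A^\top g\ge0\}.$$
The set $G$ is closed, and it is nonempty by (4.4). If $g\in G$, then $A^\top g\in\Lambda$. This vector has no zero component, since $y$ is not reducible. So $G$ is also open in the convex set $D$, and $G=D$. By (c), the vector $c/(c^\top Ae)$ lies in $D$. Hence $\nabla u(y)=A^\top c>0$.

By (4.5), the set $\{(y,-u(y)):y\in M\}$ is thin. Lemma 4.3 gives definable sets $P_1,\dots,P_r$ covering $M$ such that
$$y,z\in P_l,\quad y<z\quad\Longrightarrow\quad u(y)\le u(z).$$
Define
$$\psi_l(z)=\sup\big(\{-R\}\cup\{u(y):y\in P_l,\ y<z\}\big),\qquad\Psi_M=\sum_{l=1}^r(R+\psi_l).$$
These functions are definable and nondecreasing, and $0\le\Psi_M\le2Rr$.

Suppose that a segment $[z,z+se]$ lies in $M$. Apart from finitely many points, it is a finite union of open segments, each contained in one $P_l$. On such a segment $\psi_l=u$, by the property of $P_l$ and the continuity of $u$. The other summands of $\Psi_M$ do not decrease along it. Therefore
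$$\Psi_M(z+se)-\Psi_M(z)\ge u(z+se)-u(z)\ge\int_0^s\frac{d\tau}{2h(z+\tau e)}.\tag{4.6}$$

*Step 5: Assembly.* Put $\Psi=2\Psi_0+4\sum_M\Psi_M$, where the sum runs over the principal cells. It remains to check (4.1) at a point $y$ of a principal cell $M$.

By (b), there are signs $\epsilon_i\in\{-1,1\}$ with $\epsilon_i\partial_ih\le0$ on $M$. Consider the cube
$$Q=\{y+(\epsilon_1w_1,\dots,\epsilon_mw_m):\ 0\le w_i\le t/2\}.$$
Along a segment from $y$ to a point of $Q$, the function $h$ is nonincreasing for as long as the segment remains in $M$.

If $Q\subset M$, then $h\le h(y)$ on $Q$. Applying (4.6) to the diagonal of $Q$ parallel to $e$ gives
$$\Psi_M(y+te)-\Psi_M(y-te)\ge\frac t{4h(y)}.$$

If $Q\not\subset M$, one of these segments first leaves $M$ at a point $z\in Q$. By (4.2), $z\in Y$ and $h(z)\le h(y)$. Since $z\in\operatorname{cl}M\setminus M$, it lies in no open cell. Step 3 gives
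$$\Psi_0(y+te)-\Psi_0(y-te)\ge\Psi_0(z+\tfrac t2e)-\Psi_0(z-\tfrac t2e)\ge\min\Big\{1,\frac t{2h(y)}\Big\}.$$
In both cases (4.1) follows.

Finally, $\sup\Psi$ is bounded in terms of $R$, the numbers of cells and antichains, and the constants for $m-1$ objectives. These quantities are uniformly bounded in a definable family. □

**Theorem 4.2.** *Under Assumption 4.1, there are $C<\infty$ and a definable nondecreasing $\Psi:\mathbb R^m\to[0,C]$ such that*
$$\Psi(F(x)+te)-\Psi(F(x)-te)\ge\min\Big\{1,\frac t{\theta_X(x)}\Big\}\qquad\text{for all }x\in X,\ t>0.\tag{4.7}$$
*One $C$ serves a definable family of problems whose domains lie in a common ball.*

*Proof.* Consider the definable set $Z=\{(x,F(x),h):x\in X,\ \theta_X(x)\le h<\infty\}$. Suppose that an arc in $Z$ has $a=\min_iy_i'(t)>h(t)\|x'(t)\|$. As $\delta\downarrow0$,
$$F(x(t))-F(x(t-\delta))\ge(a-o(1))\delta e,\qquad\|x(t)-x(t-\delta)\|=(\|x'(t)\|+o(1))\delta.$$
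This gives $\theta_X(x(t))>h(t)$, a contradiction. So $Z$ is admissible, and Theorem 4.1 applies. □

Reference vectors need not be values of $F$. For discrete methods we therefore need an inequality at nearby vectors.

**Lemma 4.4.** *Let Assumption 4.1 hold, let $p\ge1$ be an integer, and let $K\ge1$. There is a bounded nondecreasing $\Phi:\mathbb R^m\to[0,\infty)$ such that*
$$\Phi(y+te)-\Phi(y)\ge t/\rho^p$$
*whenever $0<\rho\le K$, $0\le t\le K\rho^{p+1}$, and some $x\in X$ satisfies $\theta_X(x)\le K\rho^p$ and $\|y-F(x)\|_\infty\le K\rho^{p+1}$.*

*Proof.* Put $K_1=K+(p+1)(2K)^p$. Let $Z$ consist of the triples
$$\big((x,w),\ F(x)+(w_i|w_i|^p)_{i=1}^m,\ K_1\rho^p\big)$$
with $x\in X$, $0<\rho\le K$, $\theta_X(x)\le K\rho^p$ and $\|w\|_\infty\le2K\rho$. The first component is bounded.

Along an arc in $Z$, the map $F\circ x$ is $C^1$, and the preceding proof gives $\min_i(F_i\circ x)'\le K\rho^p\|x'\|$. Also, $(w_i|w_i|^p)'\le(p+1)(2K\rho)^p\|w'\|$ for every $i$. Hence $Z$ is admissible. Let $\Psi$ be given by Theorem 4.1.

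Under the hypotheses of the lemma, $\|y+\frac t2e-F(x)\|_\infty\le2K\rho^{p+1}$. So $y+\frac t2e$ is the second component of a triple in $Z$ with third component $K_1\rho^p$. Therefore
$$\Psi(y+te)-\Psi(y)\ge\min\{1,\ t/(2K_1\rho^p)\}.$$
Since $t/\rho^p\le K^2$, we may take $\Phi=\max\{K^2,2K_1\}\Psi$. □

### 4.3. Uniform length bounds

Let $\omega>0$. A locally absolutely continuous curve $x(\cdot)$ in $X$ is an *$\omega$-descent curve* if $F\circ x$ is nonincreasing and, for almost every $t$ with $x'(t)\ne0$,
$$0<\omega\,\theta_X(x(t))\|x'(t)\|\le-(F_i\circ x)'(t),\qquad i=1,\dots,m.$$
The curve need not be definable. For smooth $F$, let $g(x)$ be the least-norm convex combination of the gradients. Every steepest descent trajectory $x'=-g(x)$ in $X$ is a $1$-descent curve, because $\nabla F_i^\top g\ge\|g\|^2=\theta^2$.

For sequences, we write $s_k=x_{k+1}-x_k$.

**Theorem 4.3.** *Let Assumption 4.1 hold.*

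1. *Every $\omega$-descent curve in $X$ has length at most $2C/\omega$, with $C$ as in Theorem 4.2.*
2. *For $\omega,\kappa>0$ and an integer $p\ge1$, one constant bounds $\sum_k\|s_k\|$ over all sequences in $X$ satisfying*
$$F(x_{k+1})\le F(x_k)-\omega\|s_k\|^{p+1}e,\qquad\theta_X(x_{k+1})\le\kappa\|s_k\|^p.$$

*Proof.* (1) The function $\varphi(t)=\Psi(F(x(t)))$ is nonincreasing with values in $[0,C]$. Consider a time $t$ at which $\varphi$, $x$ and $F\circ x$ are differentiable, $x'(t)\ne0$, and the descent inequality holds. Let $0<a<\omega\theta_X(x(t))\|x'(t)\|$. For small $\delta>0$,
$$F(x(t-\delta))\ge F(x(t))+a\delta e,\qquad F(x(t+\delta))\le F(x(t))-a\delta e.$$
By (4.7), $\varphi(t-\delta)-\varphi(t+\delta)\ge a\delta/\theta_X(x(t))$ for small $\delta$. Thus $-2\varphi'\ge\omega\|x'\|$ almost everywhere. Monotonicity gives $\int(-\varphi')\le C$, which proves the claim.

(2) Take $K=\max\{1,\omega,\kappa,\operatorname{diam}X\}$ in Lemma 4.4. If $s_k\ne0$, apply it with $x=x_{k+1}$, $y=F(x_{k+1})$, $\rho=\|s_k\|$ and $t=\omega\rho^{p+1}$. This gives
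$$\Phi(F(x_k))-\Phi(F(x_{k+1}))\ge\omega\|s_k\|.$$
Summation completes the proof. □

For $p=1$, the conditions in (2) are a vector form of the sufficient-decrease and relative-error conditions of [3].

**Corollary 4.1.** *For each $n,m$ there is $c=c(n,m)$ with the following property. If $F_1,\dots,F_m$ are polynomials of degree at most $d$, $d\ge2$, and $X$ is a closed ball of radius $R$, then every $\omega$-descent curve in $X$ has length at most $R\,d^c/\omega$.*

*Proof.* The descent condition is invariant under translation and scaling of $x$, so let $X$ be the unit ball. Say that a set has complexity at most $D$, where $D\ge2$, if it is described by sign conditions on at most $D$ polynomials of degree at most $D$.

We use two standard facts for a bounded number of variables [5]. A formula of bounded size in sets of complexity $D$ defines a set of complexity $D^{O(1)}$. Such sets also have cell decompositions with $D^{O(1)}$ cells, each of complexity $D^{O(1)}$. In particular, they have $D^{O(1)}$ components.

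The set $Z$ in Theorem 4.2 has complexity $d^{O(1)}$. The proofs of Lemma 4.3 and Theorem 4.1 apply these two operations, and unions of the resulting sets, to a depth bounded in terms of $n$ and $m$. The antichains are the only sets defined by longer formulas. They are not passed to either induction, and only their number enters the bound on $\Psi$. Thus all the counts that determine $C$ are $d^{O(1)}$. Theorem 4.3(1) gives the result. □

We now allow the objective values to increase.

**Theorem 4.4.** *Let Assumption 4.2 hold, and fix $N\ge0$ and $\omega,\kappa>0$. There is $C'=C'(F,X,N,\omega,\kappa)$ with the following property. Let $\nu_k\ge0$ be summable, and put $\tau_k=\sum_{l\ge k}\nu_l$. Suppose that a finite or infinite sequence in $X$ satisfies*
$$\nabla F_i(x_k)^\top s_k\le0\quad(1\le i\le m),\qquad\|s_k\|\le\kappa\theta_k,\tag{4.8}$$
$$F(x_{k+1})\le U_k+(\nu_k-\omega\theta_k\|s_k\|)e.\tag{4.9}$$
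*Then $\sum_k\|s_k\|\le C'+\kappa\sum_k\sqrt{\tau_k}$.*

*Proof.* A finite sequence can be continued by zero steps. Let $L\ge1$ bound the Hessian norms on $X$. Put $a=L\kappa$, $\delta_k=\theta_k\|s_k\|$, and
$$f_k=F(x_k)+\tau_ke,\qquad V_k=\max_{0\le j\le\min\{k,N\}}f_{k-j}.$$
Since $\tau_k$ is nonincreasing, $V_k\ge U_k+\tau_ke$. Condition (4.9), and Taylor's formula with (4.8), give
$$f_{k+1}\le V_k-\omega\delta_ke,\qquad f_{k+1}\le f_k+a\delta_ke.\tag{4.10}$$
In particular, $V_k$ is nonincreasing.

Put $\beta=\omega/(\omega+a)$. A convex combination of the inequalities in (4.10) gives $f_{l+1}\le\beta f_l+(1-\beta)V_l$. Hence $V_k-f_{l+1}\ge\beta(V_k-f_l)$ for $l>k$. Starting from the first inequality in (4.10), we obtain
$$V_{k+N+1}\le V_k-\omega\beta^N\delta_ke.\tag{4.11}$$

The function $\theta$ is $L$-Lipschitz on $X$, so $\theta_{l+1}\le(1+a)\theta_l$. Also, $\delta_l\le\kappa\theta_l^2$. The second inequality in (4.10) now yields
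$$0\le V_{k+N+1}-F(x_{k+1})\le\big(\tau_k+Na\kappa(1+a)^{2N}\theta_k^2\big)e.\tag{4.12}$$

Take $\Phi$ from Lemma 4.4 with $p=1$ and
$$K=\max\big\{\max_X\theta,\ 1+a,\ \omega\kappa,\ 1+Na\kappa(1+a)^{2N}\big\}.$$
Suppose that $\theta_k^2>\tau_k$. By (4.12), the lemma applies with $\rho=\theta_k$, $x=x_{k+1}$, $y=V_{k+N+1}$ and $t=\omega\beta^N\delta_k$. Together with (4.11), it gives
$$\Phi(V_k)-\Phi(V_{k+N+1})\ge\omega\beta^N\|s_k\|.$$
For all other indices, $\|s_k\|\le\kappa\sqrt{\tau_k}$. The differences $\Phi(V_k)-\Phi(V_{k+N+1})$ are nonnegative and sum to at most $(N+1)\sup\Phi$. The claim follows with $C'=(N+1)\sup\Phi/(\omega\beta^N)$. □

**Theorem 4.5.** *Let Assumption 4.2 hold. There is $C''$, depending only on $F$, $X$ and the constants of Algorithm 1, such that*
$$\sum_{k=0}^{J-1}\big(\|x_{k+1}-x_k\|+\theta(x_k)\big)\le C''$$
*whenever the iterates $x_0,\dots,x_J$ lie in $X$. In particular, every run that stays in $X$ terminates at, or converges to, a Pareto critical point, and its length is at most $C''$.*

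*Proof.* We first bound $T_k$. For $k\ge N$, let $W_k=\sum_{j=0}^Nw_{k,j}F(x_{k-j})$, where
$$w_{k,j}=(1-\eta_{k-j-1})\prod_{l=1}^j\eta_{k-l}\quad(j<N),\qquad w_{k,N}=\prod_{l=1}^N\eta_{k-l}.$$
The weights are nonnegative and sum to $1$, so $W_k\le U_k$. Substitution shows that $W_k$ satisfies (3.3). Hence
$$\bar T_k-W_k=\eta_N\cdots\eta_{k-1}\big(F(x_N)-W_N\big).$$
Let $\Omega$ bound the oscillation of every $F_i$ on $X$. Put $\nu_k=0$ for $k<N$ and $\nu_k=\Omega\eta_{\max}^{k-N}$ for $k\ge N$. Then
$$F(x_k)\le T_k\le U_k+\nu_ke.\tag{4.13}$$
The corresponding sum $\sum_k\sqrt{\tau_k}$ is finite and independent of the run.

We next estimate the steps. All trial points lie in a fixed ball containing $X$. Let $L$ bound $1+\|\nabla^2F_i\|$ there, and put $c_1=\frac12\min\{\kappa_{\min},1/L\}$. By (3.1), (3.2) and Definition 2.1,
$$c_1\theta_k^2\le|t_k|\le\theta_k\|d_k\|\le\kappa_{\max}\theta_k^2.\tag{4.14}$$
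Since $T_k\ge F(x_k)$, Taylor's formula shows that the line-search test holds whenever $\alpha\le1$ and $\frac L2\alpha\|d_k\|^2\le(1-\sigma)|t_k|$. So the line search terminates, and
$$\alpha_k\ge\alpha_{\min}:=\min\Big\{1,\frac{2\zeta(1-\sigma)c_1}{L\kappa_{\max}^2}\Big\}.$$

Both alternatives in Step 3 give $T_k-F(x_{k+1})\ge\min\{\mu_1,\sigma\}\alpha_k|t_k|e$. By (4.13) and (4.14), condition (4.9) holds with $\omega=\min\{\mu_1,\sigma\}c_1/\kappa_{\max}$. The constraints of (3.1) give (4.8) with $\kappa=\kappa_{\max}$.

Theorem 4.4 now bounds $\sum_k\|s_k\|$. Since $\|s_k\|\ge\alpha_{\min}c_1\theta_k$ by (4.14), it also bounds $\sum_k\theta_k$. The last assertion follows from the continuity of $\theta$. □

**Remark 4.2.** If one objective is coercive, all runs started in a bounded set remain in a common ball. Indeed, $F(x_k)\le F(x_0)$ for $k\le N$, which bounds $F(x_N)-W_N$ uniformly. With this bound in place of $\Omega$, (4.13) gives $F(x_k)\le F(x_0)+\tau_0e$ for all $k$.

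**Remark 4.3.** A run in $X$ takes at most $C''/\varepsilon$ steps with $\theta_k\ge\varepsilon$. Since $C''$ depends on $F$, this is consistent with dimension-free lower bounds of order $\varepsilon^{-2}$ [24].

## 5. EXAMPLES AND LIMITATIONS

For one objective, Kurdyka [18] also bounds the length of a trajectory by a function of the decrease in value that tends to zero with that decrease. This refinement is false for two objectives.

**Example 5.1.** Let $F(u,v)=(uv+v,\ uv-v)$ on $[-1,1]^2$. The gradients are $(v,u+1)$ and $(v,u-1)$. Their least-norm convex combination is $(v,0)$, so $\theta=|v|$. The only Pareto critical value is $0$, and $\|F\|\ge\theta$. Thus no inequality $\theta\ge c\|F\|^\alpha$ with $c>0$ and $\alpha<1$ holds.

For $0<v\le1$, the segment from $(1,v)$ to $(-1,v)$ is a steepest descent trajectory of length $2$. Along it, $F$ moves from $(2v,0)$ to $(0,-2v)$. Both vectors tend to $0$ as $v\downarrow0$. Hence any function of $F$ whose decrease bounds the length of every trajectory must be discontinuous at $0$.

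**Example 5.2.** Some restriction on the steps is needed in Theorem 4.5. Let $F_1(u,v)=F_2(u,v)=v^4$, with $0<v\le1$ and $\Delta_k\ge2$. Both steps $d=(\pm1,-v/3)$ solve (3.1), with predicted decrease $2v^4/3$. The actual decrease is $65v^4/81$, so the ratio exceeds $1$. The method of [22] accepts either step and does not reduce the radius. Alternating the sign gives a bounded run that does not converge.

Definability cannot simply be omitted either, since smooth scalar counterexamples are known [1]. We finally examine the role of the order.

Let $\mathcal K\subset\mathbb R^m$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. In the next statement, $e$ is a fixed interior point of $\mathcal K$, and monotonicity refers to $\mathcal K$. In the definition of the slope, $\min_iv_i$ is replaced by $\max\{t:v-te\in\mathcal K\}$.

**Proposition 5.1.** *Let $\mathcal K$ be a definable proper cone. Every map satisfying Assumption 4.1 admits a bounded nondecreasing $\Psi$ with (4.7) if and only if $\mathcal K$ is polyhedral.*

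*Proof.* If $\mathcal K=\{v:Bv\ge0\}$, scale the nonzero rows of $B$ so that each has inner product $1$ with $e$, and discard any zero rows. Then apply Theorem 4.2 to $BF$.

Suppose that $\mathcal K$ is not polyhedral. By Klee's theorem [17], a convex body is a polytope if all its plane sections through a fixed interior point are polygons. Applied to a base of $\mathcal K$, this gives a three-dimensional subspace $V\ni e$ such that $\mathcal K\cap V$ is not polyhedral. By Theorem 2.1(1), in suitable coordinates on $V$, the boundary of a base of $\mathcal K\cap V$ contains a curve $(1,s,\varphi(s))$, with $s$ near $0$, where $\varphi$ is definable, $C^4$, and $\varphi''>0$.

Put $w=3s^2/\varphi''$ and
$$F(s)=\big(w',\ sw'-w,\ \varphi w'-\varphi'w+s^3\big).$$
Then $F$ is definable and $F'=w''\cdot(1,s,\varphi)$. Moreover, $w''>0$ on a small interval $X$ around $0$.

Since $F'$ lies on the boundary of $\mathcal K$, the slope vanishes on $X$. On the other hand, strict convexity of $\varphi$ gives $F(s')-F(s)\in\operatorname{int}\mathcal K$ whenever $s<s'$. Apply (4.7), with sufficiently small $t$, at $k$ distinct points of $X$. The oscillation of $\Psi$ is then at least $k$. As $k$ is arbitrary, $\Psi$ cannot be bounded. □

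## 6. CONCLUSION

Every definable multiobjective problem on a bounded set admits one bounded monotone scalarization that controls the lengths of all its curves of sufficient descent. This extends the uniform length theorems of Kurdyka and of D'Acunto and Kurdyka to the Pareto order. For $C^2$ objectives and iterates in a fixed ball, the same construction bounds the length of every run of a $T_k$-based trust-region method with a criticality-scaled radius. The scalarization is used only in the analysis and is never computed by the algorithm.

We have not determined the best exponent $c(n,m)$ or the best dependence on the memory $N$. Proposition 5.1 rules out (4.7) for nonpolyhedral cones, but leaves open whether descent curves for such cones have uniformly bounded length.
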